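\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Public-data Assisted Private Optimization with Heavy Tails:\\ Minimax Rates and Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study public-data assisted differentially private (PA-DP) stochastic convex optimization when the Lipschitz constant of the loss has a bounded $k$-th moment. We treat every $k\in(1,\infty]$, under both pure and approximate privacy. For $k\ge2$ and $n$ samples in dimension $d$, of which $m$ are public, the minimax excess risk is
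\[
\frac1{\sqrt n}+\min\Big\{\frac1{\sqrt m},\ \frac{\sigma^{1-2/k}}{m^{1/k}},\ \sigma^{1-1/k}\Big\},
\qquad
\sigma=\frac{\sqrt{d\min\{d,\ \log(1/\delta),\ 1+n\epsilon/m\}}}{n\epsilon}.
\]
For $\epsilon\le1$ and $\delta\le n^{-2}$, this holds up to constants when $m\le n\epsilon/\min\{d,\log(1/\delta)\}$, and up to a factor $O(\sqrt{\log n})$ in all cases. Ullah et al.\ showed that, for uniformly Lipschitz losses under approximate privacy, it is essentially optimal to use the public data alone or to treat all data as private. Our rate shows that this fails by a polynomial factor for every $2<k<\infty$. For $k=\infty$ we strengthen their lower bound and match it up to constants outside a narrow window, including in the range of pure privacy that they left open. Our upper bounds for pure privacy use public samples to simulate an arbitrary noisy gradient method with $\delta=0$. A variant of the simulation, based on semidefinite programming, runs in polynomial time.
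\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} makes learning in high dimension expensive. In stochastic convex optimization (SCO) with $n$ samples in dimension $d$, it adds a term $\sqrt{d\log(1/\delta)}/(n\epsilon)$ to the optimal excess risk \cite{BST14,BFTT19}. One may hope to reduce this cost when $m$ of the samples are public and need no protection. Two baselines are always available: learn from the public samples alone, or protect every sample. The basic question is when one can do better than both.

For uniformly Lipschitz losses, Ullah, Menart, Bassily, Guzm\'an and Arora \cite{UMBGA24} gave a largely negative answer. Their main theorem states that, for $\epsilon\le1$ and $\delta\le1/(16nd)$, every $(\epsilon,\delta)$-PA-DP algorithm has excess risk
\begin{equation}\label{eq:old}
\Omega\Big(\min\Big\{\frac1{\sqrt m},\ \frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big\}\Big).
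\end{equation}
The factor $\sqrt d$ improves to $\sqrt{d\log(1/\delta)}$ when $d\gtrsim n\epsilon$ and $m\lesssim n\epsilon/\log(1/\delta)$. For $\delta=0$ they left the range $n\epsilon/m<d<n\epsilon$ open.

A uniform Lipschitz bound excludes one natural use of public data. When gradients have heavy tails, a private algorithm must limit the influence of the large ones, and this introduces bias. Public gradients need no such limit. We therefore extend \eqref{eq:old} to the whole scale of moment assumptions, of which uniform Lipschitzness is an endpoint, and determine the dependence on $\delta$ down to $\delta=0$.

\subsection{Our Contributions}

\paragraph{Minimax Rates under Moment Bounds}
We prove the lower and upper bounds displayed in the abstract, together with their counterparts for $1<k<2$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bounds hold for linear losses. The upper bounds hold for all convex losses, smooth or not. The first and third terms of the minimum are the rates of the two baselines. The middle term is smaller than both when $1/\sigma<m<1/\sigma^2$. For example, let $2<k<\infty$, $\epsilon=1$, $\delta=n^{-2}$, $d=n$ and $m=n^{1-1/k}$. Up to logarithmic factors,
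\[
\text{both baselines have risk } n^{-\frac12+\frac1{2k}},\qquad\text{while the minimax risk is } n^{-\frac12+\frac1{k^2}}.
\]
For inverse polynomial $\delta$, the baselines are thus optimal up to logarithmic factors, for all sample sizes and dimensions, exactly when $k\le2$ or $k=\infty$.

\paragraph{A Sharper Bound for Uniformly Lipschitz Losses}
For $k=\infty$ and every $\delta\le1/n$, we show that $\sqrt d$ in \eqref{eq:old} can be replaced by
\[
\sqrt{d\cdot\min\Big\{d,\ \log\frac e{n\delta},\ \Big(1+\frac{n\epsilon}m\Big)\log(e+\rho)\Big\}},
\qquad \rho=\frac{(n\epsilon)^2}{d\,(m+n\epsilon)},
\]
with no restriction on $d$ or $m$. For any fixed $\gamma>0$, we match this up to constants when $\delta\le n^{-1-\gamma}$ and $\rho\notin(1,n^\gamma)$. In the open range of pure privacy, the baselines turn out to be polynomially suboptimal.

\paragraph{Pure Privacy in Polynomial Time}
We show that public samples let a purely private algorithm reproduce, in total variation, the whole transcript of an adaptive sequence of Gaussian mechanisms (Theorem~\ref{thm:sim}). The quantity $(1+n\epsilon/m)\log n$ takes the place of $\log(1/\delta)$ in the noise variance. This result does not use convexity. A second version, which slightly reweights the public samples, runs in expected polynomial time. It gives an efficient pure PA-DP algorithm for SCO that beats both baselines by a polynomial factor (Theorem~\ref{thm:eff}).

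Two gaps remain. Outside the cases listed in Corollary~\ref{cor:tight}, our bounds can differ by a factor $O(\sqrt{\log n})$. The efficient pure algorithm also has an additional error term, which can dominate when $\epsilon$ is small.

\subsection{Related Work}

The closest work is \cite{UMBGA24}, discussed above. Lowy et al.\ \cite{LLHR24} obtained \eqref{eq:old} up to logarithmic factors for symmetric algorithms, and settled pure privacy for $d\lesssim n\epsilon/m$. Setlur et al.\ \cite{STU25} proved negative results of the same kind for Gaussian models under distribution shift. Public data is known to help in PAC learning \cite{BNS13,ABM19}. Cao et al.\ \cite{CBZ26} use public second moments to guide the truncation of unbounded private data.

Without public data, SCO with heavy-tailed gradients was studied in \cite{KLZ22,LR23}. Up to logarithmic factors, the optimal rate was obtained by Asi, Liu and Tian \cite{ALT24} for approximate privacy and by Lowy \cite{Low26} for pure privacy. We use the moment assumption of these two papers. Our efficient algorithms work in the known-Lipschitz model of \cite{ALT24}.

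Our lower bounds build on fingerprinting \cite{BUV14,DSSUV15}, on repeating records to bring in group privacy \cite{SU16,CWZ21,UMBGA24}, and on placing a hard instance on a rare event \cite{BD14}. The new ingredient moves the entire fingerprinting correlation onto the records that the public sample misses.

Several recent papers derive pure privacy from weaker guarantees. The purification of Lin et al.\ \cite{LWMW25} replaces $\log(1/\delta)$ by roughly the output dimension, which here only recovers a baseline. For query release over a finite universe, Fitzsimons \cite{Fit26} takes an envelope of transcript likelihoods, and Zou \cite{Zou26} applies Laplace smoothing to the input. Chen et al.\ \cite{CSS26} extend privacy from good inputs using a dominating distribution. Our simulation also modifies a transcript likelihood and dominates it by perturbing the input. It has no dependence on the size of the universe, which is what the public samples make possible. We borrow semidefinite scores from Hopkins, Kamath and Majid \cite{HKM22} and random stopping from Liu and Talwar \cite{LT19}.

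\section{Preliminaries}

Norms are Euclidean unless indicated otherwise, and $\|u\|_{B}^2=u^\top Bu$. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which in particular do not depend on $k$.

\paragraph{Public-Data Assisted Differential Privacy}
Two random variables are $(\epsilon,\delta)$-indistinguishable if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A dataset has $m=n_{\rm pub}$ public points and $n-m$ private points. An algorithm is $(\epsilon,\delta)$-PA-DP if its outputs are $(\epsilon,\delta)$-indistinguishable on any two datasets that differ in one private point. When $\delta=0$ we write $\epsilon$-PA-DP and read $\log(1/\delta)$ as $\infty$. Unless stated otherwise,
\[
2\le m\le n,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le1/n,\qquad\text{and we write } N=n\epsilon .
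\]

\paragraph{Stochastic Convex Optimization with Moment Bounds}
Let $\cW\subset\R^d$ be compact and convex, with diameter at most $D$. The loss $\ell(\cdot;z)$ is convex, with a fixed measurable choice of subgradients $\nabla\ell(w;z)$. Put $\Lip(z)=\sup_{w\in\cW}\|\nabla\ell(w;z)\|$. All $n$ points are drawn independently from a distribution $\cD$ satisfying
\begin{equation}\label{eq:moment}
\big(\E_{z\sim\cD}\,\Lip(z)^k\big)^{1/k}\le G .
\end{equation}
For $k=\infty$ this means that $\Lip(z)\le G$ almost surely, which is the setting of \cite{UMBGA24}. With $L(w;\cD)=\E_z\ell(w;z)$, the excess risk of $\hat w\in\cW$ is $L(\hat w;\cD)-\min_{\cW}L(\cdot;\cD)$.

The minimax risk $\cR_k$ is the infimum of the numbers $\alpha$ with the following property: for every $\cW$ and $\ell$, some $(\epsilon,\delta)$-PA-DP algorithm has expected excess risk at most $GD\alpha$ under every $\cD$ satisfying \eqref{eq:moment}. By rescaling we take $G=D=1$.

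\paragraph{Model of Computation}
Statements about running time assume real arithmetic, exact sampling from standard one-dimensional distributions, and oracles for $\nabla\ell$, for $\Lip$ and for the projection $\Pi_\cW$. The running time is not part of the output.

\section{Private Convex Optimization with Public Data and Heavy Tails}\label{sec:rates}

Our bounds are expressed through the noise level $\sigma(K)=\sqrt{dK}/N$ and the function
\[
\Psi_k(\sigma)=
\begin{cases}
n^{-1/2}+\min\big\{m^{-1/2},\ m^{-1/k}\sigma^{1-2/k},\ \sigma^{1-1/k}\big\}, & 2\le k\le\infty,\\[3pt]
\big(1/n+\min\{1/m,\ \sigma\}\big)^{1-1/k}, & 1<k<2 .
\end{cases}
\]
It is nondecreasing, and $\Psi_k(C\sigma)\le C\,\Psi_k(\sigma)$ for $C\ge1$. Recall that $\rho=N^2/(d(m+N))$.

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $k\in(1,\infty]$ and $d\ge1$,
\[
\cR_k\gtrsim\Psi_k(\sigma(K_-)),\qquad K_-=\min\Big\{d,\ \log\frac e{n\delta},\ 1+\frac Nm\Big\}.
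\]
For $k=\infty$, the same holds with $K_-$ replaced by
$K_\infty=\min\big\{d,\ \log\frac e{n\delta},\ (1+\frac Nm)\log(e+\rho)\big\}$.
Both bounds hold for a linear loss on a Euclidean ball.
\end{theorem}

Since $K_-\ge1$, the theorem contains \eqref{eq:old}. For $\delta\le n^{-1-\gamma}$ it gives the factor $\sqrt{\log(1/\delta)}$ as soon as $d$ and $N/m$ are at least of order $\log(1/\delta)$. The condition $d\gtrsim n\epsilon$ of \cite{UMBGA24} is not needed.

\paragraph{Proof Idea}
The hard distribution puts mass $p$ on $M$ random sign vectors and the remaining mass on the origin. The main step is the following inequality.

\begin{lemma}\label{lem:master}
Let $\ell(w;z)=-\ip wz$ on the unit ball, let $p\in(0,1]$, and let $M$ be an even integer. Define
\[
B(M)=\frac{\min\{pN,\sqrt{pNM}\}}{\sqrt d}+n\delta\, e^{2pN/M}+\sqrt{M\big(e^{2pm/M}-1\big)} .
\]
Suppose that $\max\{1,B(M)\}\le\bar B\le M/48$. Then every $(\epsilon,\delta)$-PA-DP algorithm has expected excess risk at least $p/(192\bar B)$ on some distribution under which $\|z\|=1$ with probability $p$ and $z=0$ otherwise.
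\end{lemma}

The three terms account for $\epsilon$, for $\delta$ and for the public data. A small $M$ repeats each vector often in the private sample, which strengthens the bound. However, it also lets the public sample see almost all of the vectors. This tension produces the term $N/m$ in $K_-$. Multiplying the data by $p^{-1/k}$ and optimizing over $p$ then gives $\Psi_k$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Upper Bound}\label{sec:upper}

Given a threshold $R$, split the loss as
\[
\ell^{\le}(w;z)=\ell(w;z)\,\mathbf 1[\Lip(z)\le R],\qquad \ell^{>}(w;z)=\ell(w;z)\,\mathbf 1[\Lip(z)> R].
\]
Both parts are convex in $w$. Algorithm~\ref{alg:gd} estimates the first part privately. It estimates the second part from public data if $\iota=1$, and drops it if $\iota=0$.

\begin{algorithm}[h]
\caption{Noisy gradient descent with a public estimate of the tail}\label{alg:gd}
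\begin{algorithmic}[1]
\REQUIRE Threshold $R$, switch $\iota\in\{0,1\}$, signal strength $s$, total step length $\Theta$, point $w_1\in\cW$.
\STATE Let $H$ consist of $\lceil m/2\rceil$ public points and $S'$ of the other $n'$ points. Set $T=n^2$.
\FOR{$t=1,\dots,T$}
\STATE $y_t=\dfrac s{n'}\displaystyle\sum_{z\in S'}\frac{\nabla\ell^{\le}(w_t;z)}{R\sqrt T}+g_t$, where $g_t\sim\mathcal N(0,\Id)$.
\STATE $w_{t+1}=\Pi_\cW\Big(w_t-\dfrac\Theta T\Big(\dfrac{R\sqrt T}s\,y_t+\dfrac\iota{|H|}\displaystyle\sum_{z\in H}\nabla\ell^{>}(w_t;z)\Big)\Big)$.
\ENDFOR
\ENSURE $\hat w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $k\in(1,\infty]$ and $d\ge1$,
\[
\cR_k\lesssim\Psi_k(\sigma(K_+)),\qquad K_+=\min\Big\{d,\ \log\frac1\delta,\ \Big(1+\frac Nm\Big)\log n\Big\}.
\]
For $\delta>0$, the bound $O(\Psi_k(\sigma(\log(1/\delta))))$ is attained in polynomial time.
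\end{theorem}

At noise level $\sigma$, privacy costs $R\sigma$. For $k\ge2$, dropping the tail costs $R^{1-k}$, while estimating it from public data costs $R^{1-k/2}/\sqrt m$. Balancing these costs gives the last two terms of $\Psi_k$. The difficult entry of $K_+$ is the third, which is the subject of Section~\ref{sec:sim}. The proof is in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:tight}
Fix $\gamma>0$ and let $0\le\delta\le n^{-1-\gamma}$. The bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $O_\gamma(\sqrt{\log n})$. They differ by a factor $O_\gamma(1)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m\le N/\min\{d,\log(1/\delta)\}$;
\item[(b)] $k\le2$;
\item[(c)] $k=\infty$ and $\rho\notin(1,n^\gamma)$.
\end{enumerate}
\end{corollary}

\section{Pure Privacy for Noisy Gradient Methods with Public Data}\label{sec:sim}

\subsection{Simulating Adaptive Gaussian Mechanisms}\label{sec:simthm}

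A \emph{Gaussian query algorithm} is given by measurable maps $x^{(t)}(z;y_1,\dots,y_{t-1})\in\R^d$, for $t\le T$, whose concatenation $x(z;y)\in\R^{dT}$ always has norm at most $1$. Given data $z_1,\dots,z_n$ and weights $a\in\R^n$, it generates the transcript
\[
y_t=\sum_{i=1}^na_i\,x^{(t)}(z_i;y_1,\dots,y_{t-1})+g_t,\qquad g_t\sim\mathcal N(0,\Id)\text{ independently}.
\]
We write $Q_a$ for the law of $y=(y_1,\dots,y_T)$ and for its density. Full-batch noisy gradient descent with clipping has this form for any loss. So does Algorithm~\ref{alg:gd}, once $H$ is fixed.

Let $I$ be a set of public indices and let $\varsigma\ge0$. Let $\omega\in\R^n$ have independent $\mathcal N(0,\varsigma^2)$ entries on $I$ and zeros elsewhere, and put $\bar Q_a=\E_\omega Q_{a+\omega}$.

\begin{theorem}\label{thm:sim}
Let $1\le m\le n$, $\beta\in(0,1)$ and $\Lambda=\log(4n/\beta)$. Make either of the following choices.
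\begin{enumerate}
\item[(i)] $I$ consists of all public indices, $\varsigma=0$, and $a=\frac sn\mathbf 1$ with $s=N/\big(120\sqrt{\Lambda(1+N/m)}\big)$.
\item[(ii)] Assuming $N\ge1$, $I$ consists of $m_0=\min\{m,\lfloor N\rfloor\}$ public indices, $\varsigma=1/(14\Lambda)$, and $a=\frac sn\mathbf 1+\omega_0\mathbf 1_I$ with $s=\sqrt{Nm_0}/(198\Lambda)$ and $\omega_0=1/(7\sqrt\Lambda)$.
\end{enumerate}
For every Gaussian query algorithm there is an $\epsilon$-PA-DP algorithm, returning a transcript or $\bot$, with the following property. On i.i.d.\ data, the joint law of the data and the output is within total variation distance $4\beta$ of the joint law of the data and $y\sim\bar Q_a$. Under (ii), given oracles for the maps $x^{(t)}$, the expected running time is polynomial in $n,d,T$ and $1/\beta$ on every dataset.
\end{theorem}

We now describe the algorithm. For a transcript $y$, let $x_i=x(z_i;y)$, let $X$ be the matrix with these columns, and put
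\[
h=\sqrt\Lambda,\quad r=y-Xa,\quad A=\Id+\varsigma^2\sum_{j\in I}x_jx_j^\top,\quad
\cE(b)=\tfrac12\|r-Xb\|_{A^{-1}}^2+h\|b\|_1 .
\]
Let $\nu$ be the product distribution on $h\mathbb Z^n$ with $\nu(b)\propto e^{-h\|b\|_1}$. Define $b^*(y)\in h\mathbb Z^n$ by local search on $\Phi(b)=\cE(b)+h\|b\|_1$. Start at $b=0$. While some move $b\to b\pm he_i$ lowers $\Phi$ by more than $h^2/2$, make the first such move in a fixed order. Algorithm~\ref{alg:rej} also uses a score $U(y)\ge\cE(b^*(y))$, which depends on the data.

\begin{algorithm}[h]
\caption{Purely private simulation of a Gaussian query algorithm}\label{alg:rej}
\begin{algorithmic}[1]
\LOOP
\STATE With probability $\beta$, return $\bot$.
\STATE Draw $b\sim\nu$, and then $y\sim\bar Q_{a+b}$.
\STATE If $b^*(y)=b$, return $y$ with probability $\exp(\cE(b)-U(y))$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Proof Idea}
One trial returns $y$ with density proportional to $e^{-U(y)}/\sqrt{\det A}$, and $A$ involves no private point. We therefore need a score with sensitivity $\epsilon/2$ that equals the Gaussian exponent
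\[
\cE(0)=\max_v\big\{\ip vr-\tfrac12\|v\|_A^2\big\}
\]
on typical transcripts. Clipping each term $\ip v{x_i}$ inside this maximum bounds the sensitivity, but may create spurious maximizers. The public points rule these out. For (i), we only allow $v$ to have small inner products with the public points, and a margin bound shows that such a $v$ gains too little from clipping. For (ii), the public part of $A$ provides enough curvature to make a semidefinite relaxation exact. The proof is in Appendix~\ref{app:sim}.

\subsection{Application: Efficient Pure PA-DP Optimization}\label{sec:eff}

\begin{theorem}\label{thm:eff}
For every $k\in[2,\infty]$ there is an $\epsilon$-PA-DP algorithm with expected running time polynomial in $n$ and $d$, and with expected excess risk
\[
O\bigg(\sqrt{\frac{\log n}{N}}+\Psi_k\Big(\frac{\sqrt{d(1+N/m)}\,\log n}{N}\Big)\bigg).
\]
\end{theorem}

Suppose that $d\ge1+N/m$, and that either $\epsilon$ is a constant or $d\ge\min\{m,N\}$. Then the better of this algorithm and the public baseline is within a factor $O(\log n)$ of Theorem~\ref{thm:lower} at $\delta=0$. Indeed, $\Psi_k(\sigma)\ge n^{-1/2}+\min\{m^{-1/2},\sigma\}$, and $d\ge\min\{m,N\}$ implies $\sigma(K_-)\ge N^{-1/2}$. For example, take $k=\infty$, $\epsilon=1$, $d=n^{3/4}$ and $m=n^{1/2}$. Both baselines have risk of order $n^{-1/4}$, whereas Theorem~\ref{thm:eff} gives $O(n^{-3/8}\log n)$.

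\appendix

\section{Additional Preliminaries}

\begin{fact}[Group privacy]\label{f:group}
On datasets that differ in $\kappa$ private points, the outputs of an $(\epsilon,\delta)$-PA-DP algorithm are $(\kappa\epsilon,\ \kappa e^{(\kappa-1)\epsilon}\delta)$-indistinguishable.
\end{fact}

\begin{fact}[\cite{BS16}]\label{f:gauss}
Answering $T$ adaptive queries, each of sensitivity $\Delta/\sqrt T$, with $\mathcal N(0,\Id)$ noise is $(\Delta^2/2+\Delta\sqrt{2\log(1/\delta)},\ \delta)$-differentially private for every $\delta\in(0,1)$.
\end{fact}

\begin{fact}[{\cite[Corollary 3.3]{Tro12}}]\label{f:lieb}
For a fixed symmetric matrix $B$ and a random symmetric matrix $Y$, we have $\E\tr\exp(B+Y)\le\tr\exp(B+\log\E e^Y)$.
\end{fact}

\begin{fact}[\cite{dKL18,GLL22}]\label{f:gibbs}
For a convex function $f$ and $\theta>0$, let $\pi_f$ have density proportional to $e^{-\theta f}$ on $\cW$, relative to its affine hull. Then $\E_{\pi_f}f\le\min_\cW f+d/\theta$. If $f$ and $f'$ are $(1/\Theta)$-strongly convex and $f-f'$ is $\Delta$-Lipschitz, then $W_2(\pi_f,\pi_{f'})\le\Theta\Delta$.
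\end{fact}

The last bound is the combination of the Talagrand and log-Sobolev inequalities used in \cite{GLL22}.

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:master}}

\begin{lemma}\label{lem:subg}
Let $Y,Y'$ be $(\epsilon',\delta')$-indistinguishable with values in $[-\sqrt d,\sqrt d]$. Suppose that $\E e^{uY'}\le e^{u^2/2}$ for all real $u$. Then $\E Y\le3\min\{\epsilon',\sqrt{\epsilon'}\}+2\sqrt d\,\delta'$.
\end{lemma}
\begin{proof}
The variable $Y'$ has mean zero and variance at most $1$, so $\E Y'_+=\E Y'_-\le1/2$. Integrating tails gives $\E Y_+\le e^{\epsilon'}\E Y'_++\sqrt d\delta'$ and $\E Y_-\ge e^{-\epsilon'}\E Y'_--\sqrt d\delta'$. Thus $\E Y\le\sinh\epsilon'+2\sqrt d\delta'$, which suffices for $\epsilon'\le1$. For $\epsilon'>1$,
\[
\E Y\le\int_0^\infty\min\{1,e^{\epsilon'-u^2/2}\}\,du+\sqrt d\delta'\le\sqrt{2\epsilon'}+\sqrt{\pi/2}+\sqrt d\delta'\le3\sqrt{\epsilon'}+\sqrt d\delta' .\qedhere
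\]
\end{proof}

\paragraph{The Hard Instance}
Let $T=\lfloor M/(48\bar B)\rfloor$, so that $1\le T\le M/4$ and $T\ge M/(96\bar B)$. Draw $a_1,\dots,a_M\in\{\pm1\}^d$ as follows, independently for each coordinate $c$. Choose $t_c$ uniformly from $\{-T,\dots,T\}$, and set $a_{ic}=1$ on a uniformly random set of exactly $M/2+t_c$ indices $i$.

A sample equals $a_i/\sqrt d$ with probability $p/M$ for each $i$, and equals $0$ otherwise. We generate the samples by drawing their indices independently of the vectors $a_i$. The mean is $2pt/(M\sqrt d)$, so the excess risk of $\hat w$ is
\begin{equation}\label{eq:excess}
\frac{2p}{M\sqrt d}\big(\|t\|-\ip{\hat w}t\big),\qquad\text{where}\qquad \E\|t\|\ge\frac{\E\|t\|_1}{\sqrt d}\ge\frac{T\sqrt d}2 .
\end{equation}

\paragraph{Decomposing the Mean}
For $-T-1\le j\le T$ put $\varphi(j)=\frac12(T(T+1)-j(j+1))$. This function vanishes at both ends, lies in $[0,T^2]$, and satisfies $\varphi(j-1)-\varphi(j)=j$. Define $\zeta_i\in\R^d$ by
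\[
\zeta_{ic}=\frac{M\varphi(t_c-1)}{M/2+t_c}\ \text{ if }a_{ic}=1,\qquad
\zeta_{ic}=-\frac{M\varphi(t_c)}{M/2-t_c}\ \text{ if }a_{ic}=-1 .
\]
Then $|\zeta_{ic}|\le4T^2$ and $t=\frac1M\sum_i\zeta_i$.

Given $(a_l)_{l\ne i}$, the coordinates of $\zeta_i$ are independent. They are also centered. To see this, suppose that $M/2+j$ of the other entries in coordinate $c$ equal $1$. If $j\in\{-T-1,T\}$, then $\zeta_{ic}=0$. Otherwise the odds of $a_{ic}=1$ against $a_{ic}=-1$ are
\[
\binom M{M/2+j}\Big/\binom M{M/2+j+1}=\frac{M/2+j+1}{M/2-j}.
\]
The corresponding values of $\zeta_{ic}$ are $M\varphi(j)/(M/2+j+1)$ and $-M\varphi(j)/(M/2-j)$, so the mean is zero.

\paragraph{The Public Samples}
Let $\chi_i$ indicate that no public sample has index $i$, and put $q=\E\chi_i=(1-p/M)^m\ge e^{-2pm/M}$. Write
\[
t=\frac1{Mq}\sum_i\chi_i\zeta_i+\eta,\qquad \eta=\frac1{Mq}\sum_i(q-\chi_i)\zeta_i .
\]
The $\chi_i$ are exchangeable, and $\E\chi_i\chi_l=(1-2p/M)^m\le q^2$ for $i\neq l$. Their covariance matrix is positive semidefinite, so its common off-diagonal entry lies in $[-q(1-q)/(M-1),\,0]$. Its norm is therefore at most $2q(1-q)$. Since $\chi$ is independent of $\zeta$,
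\begin{equation}\label{eq:eta}
\E\|\eta\|^2\le\frac{2q(1-q)\cdot16T^4Md}{M^2q^2}\le\frac{32T^4d}M\big(e^{2pm/M}-1\big).
\end{equation}

\paragraph{The Private Samples}
Fix $i$. Condition on $(a_l)_{l\neq i}$ and on all sample indices, with $\chi_i=1$. Let $\kappa$ be the number of private samples with index $i$. Let $\hat w'$ be the output when $a_i$ is replaced by an independent draw from its conditional law. Put
\[
Y=\ip{\hat w}{\zeta_i}/(4T^2),\qquad Y'=\ip{\hat w'}{\zeta_i}/(4T^2).
\]
The vector $\hat w'$ is conditionally independent of $\zeta_i$, so Hoeffding's lemma gives $\E e^{uY'}\le e^{u^2/2}$. The two datasets differ in at most $\kappa$ private points and in no public point. Fact~\ref{f:group} and Lemma~\ref{lem:subg} therefore give
\[
\E Y\le3\min\{\kappa\epsilon,\sqrt{\kappa\epsilon}\}+2\sqrt d\,\kappa e^{(\kappa-1)\epsilon}\delta .
\]
The count $\kappa\sim\mathrm{Bin}(n-m,p/M)$ is independent of $\chi_i$. As $e^\epsilon-1\le2\epsilon$, we have $\E[\kappa e^{(\kappa-1)\epsilon}]\le(n/M)e^{2pN/M}$. The function $\min\{u,\sqrt u\}$ is concave, so
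\[
\E[\chi_i\ip{\hat w}{\zeta_i}]\le\frac{4qT^2}M\Big(3\min\{pN,\sqrt{pNM}\}+2\sqrt d\,n\delta\,e^{2pN/M}\Big).
\]

\paragraph{Combining the Bounds}
Together with \eqref{eq:eta}, this gives
\[
\E\ip{\hat w}t\le\frac{12T^2\sqrt d}M\,B(M)\le\frac{T\sqrt d}4 .
\]
By \eqref{eq:excess}, the excess risk averaged over the instances is at least $pT/(2M)\ge p/(192\bar B)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\lambda=\log(e/(n\delta))\ge1$. We work on the unit ball, whose diameter $2$ affects only constants.

\paragraph{Choosing $M$}
Fix $p\in(0,1]$ and put
\[
x=\frac{pN}d,\qquad K=\max\Big\{1,\ \min\Big\{d,\ \lambda,\ \frac Nm\log(e+x)\Big\}\Big\},\qquad b=1+\sqrt{pm}+\frac{pN}{\sqrt{dK}} .
\]
We claim that Lemma~\ref{lem:master} applies with $\bar B\lesssim b$. If $K=1$, take $\bar B=2b$ and $M$ large, since $B(M)\to pN/\sqrt d+n\delta+\sqrt{2pm}<2b$ as $M\to\infty$.

If $K>1$, let $M_0=\max\{pN/K,\,b\}$ and take an even $M\in[CM_0,2CM_0]$, where $C\ge4$ is a constant. Since $K\le d$, we have $pN/d\le b$, and the first term of $B(M)$ is at most $\sqrt{2C}\,b$. The second is at most $n\delta e^{K}\le e$. For the third, use $e^u-1\le ue^u$ and $2pm/M\le\frac12\log(e+x)$. Its square is at most
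\[
2pm\sqrt{e+x}\ \lesssim\ pm+\frac{pm\,x}{\log(e+x)}\ \le\ pm+\frac{(pN)^2}{dK}\ \le\ b^2 .
\]
So $\bar B=(\sqrt{2C}+C_0)b$ is at least $\max\{1,B(M)\}$, for a universal $C_0$ that does not depend on $C$. For $C$ large enough, $M\ge Cb\ge48\bar B$. This proves the claim.

\paragraph{Choosing $p$}
Multiply the data by $p^{-1/k}$, so that \eqref{eq:moment} holds. We obtain
\begin{equation}\label{eq:p}
\cR_k\gtrsim p^{-1/k}\min\big\{p,\ \sqrt{p/m},\ \sigma(K)\big\}.
\end{equation}
For every $p$ we have $K\ge K_-/2$. Put $\sigma=\sigma(K_-)$. For $k\ge2$ there are three cases.
\begin{itemize}
\item If $\sigma\le1/m$, then $p=\sigma$ gives $\cR_k\gtrsim\sigma^{1-1/k}$.
\item If $1/m<\sigma\le m^{-1/2}$, then $p=m\sigma^2$ gives $\cR_k\gtrsim m^{-1/k}\sigma^{1-2/k}$.
\item If $\sigma>m^{-1/2}$, then $p=1$ gives $\cR_k\gtrsim m^{-1/2}$.
\end{itemize}
For $k<2$, the choice $p=\min\{\sigma,1/m\}$ gives $\cR_k\gtrsim p^{1-1/k}$.

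Any algorithm becomes $\epsilon'$-PA-DP, for all $\epsilon'>0$, once all $n$ points are declared public. Letting $\epsilon'\to0$ in \eqref{eq:p} shows that $\cR_k\gtrsim p^{-1/k}\min\{p,\sqrt{p/n}\}$. The choices $p=1$ and $p=1/n$ give the terms $n^{-1/2}$ and $n^{-(1-1/k)}$. This proves the first assertion.

\paragraph{The Case $k=\infty$}
Take $p=1$ in \eqref{eq:p}. If $m\le N$, then $K\ge K_\infty/2$, because $\rho\le N/d$. If $K_\infty<512$, then $K\ge1$ suffices. It remains to treat $m>N$ and $K_\infty\ge512$, for which we use a different instance.

Let $u=\lfloor K_\infty/8\rfloor\ge64$, $J=\lfloor d/u\rfloor$ and $\theta=u/(1600N)$. We have $\log(e+\rho)\ge4u$, and hence $\rho\ge u2^u$. We also have $n\delta\le e^{1-8u}$ and $\rho\le\min\{N/d,\ N^2/(dm)\}$.

Take $J$ disjoint blocks of $u$ coordinates. Let $\mathcal C_l$ consist of the $2^u$ unit vectors with entries $\pm u^{-1/2}$ on block $l$ and zeros elsewhere. Draw $\xi_l\in\mathcal C_l$ uniformly and independently. Let $P_\xi$ be the uniform distribution on $\bigcup_l\mathcal C_l$, modified by moving mass $\theta$ from $-\xi_l$ to $\xi_l$ for each $l$. This is a distribution, since $\theta J2^u\le2^u/\rho\le1$. Its mean is $2\theta\sum_l\xi_l$.

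Let $P_\xi^l$ omit the modification in block $l$, so that it does not depend on $\xi_l$. Let $E_l$ be the event $\ip{\hat w}{\xi_l}>\frac12\|\hat w^{(l)}\|$, where $\hat w^{(l)}$ is block $l$ of $\hat w$. With data from $P^l_\xi$, Hoeffding's inequality gives $\Pr[E_l]\le e^{-u/8}$.

We now pass from $P_\xi^l$ to $P_\xi$. For the public sample,
\[
m\,\chi^2(P_\xi\|P^l_\xi)=2m\theta^2J2^u\le\frac{2u2^u}{1600^2\rho}\le\frac2{1600^2}.
\]
By Pinsker's inequality, its law changes by at most $1/1600$ in total variation. The private samples can be coupled so that each differs with probability $\theta$. By Markov's inequality, at most $100n\theta=u/(16\epsilon)$ of them differ, except with probability $1/100$. With data from $P_\xi$, Fact~\ref{f:group} then gives
\[
\Pr[E_l]\le\frac1{1600}+\frac1{100}+e^{u/16}\big(e^{-u/8}+n\delta\big)\le\frac1{16}.
\]
By Cauchy--Schwarz, $\sum_l\ip{\hat w}{\xi_l}\le\frac12\sqrt J+(\sum_l\mathbf 1_{E_l})^{1/2}$, whose expectation is at most $\frac34\sqrt J$. The expected excess risk is thus at least $\theta\sqrt J/2\gtrsim\sqrt{du}/N\gtrsim\sigma(K_\infty)$. \qed

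\section{Missing Proofs from Section~\ref{sec:simthm}}\label{app:sim}

\subsection{Transcript Densities and the Rejection Step}

By the chain rule, $Q_a(y)=(2\pi)^{-dT/2}\exp(-\frac12\|y-Xa\|^2)$, where $X$ is evaluated at $y$. For fixed $y$ the matrix $X$ does not depend on the weights. Integrating over $\omega$ therefore gives
\begin{equation}\label{eq:density}
\bar Q_{a+b}(y)=(2\pi)^{-dT/2}(\det A)^{-1/2}\exp\big(-\tfrac12\|r-Xb\|_{A^{-1}}^2\big).
\end{equation}

We need two consequences. First, the ratio $\bar Q_{a+ue_i}/\bar Q_a=\exp(u\ip{A^{-1}r}{x_i}-\frac{u^2}2\|x_i\|^2_{A^{-1}})$ has mean $1$ under $\bar Q_a$. So $\E\exp(u\ip{A^{-1}r}{x_i})\le e^{u^2/2}$ for all real $u$. With probability at least $1-2ne^{-2\Lambda}\ge1-\beta/2$ under $\bar Q_a$, it follows that
\begin{equation}\label{eq:typical}
\max_i|\ip{A^{-1}r}{x_i}|\le2h .
\end{equation}
Second, for $\alpha>0$, completing the square gives $Q_{a'}^{\alpha+1}Q_{a''}^{-\alpha}=Q_{a'+\alpha(a'-a'')}\exp\big(\frac{\alpha(\alpha+1)}2\|X(a'-a'')\|^2\big)$. Hence
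\begin{equation}\label{eq:renyi}
\int Q_{a'}^{\alpha+1}Q_{a''}^{-\alpha}\le\exp\Big(\frac{\alpha(\alpha+1)}2\|a'-a''\|_1^2\Big).
\end{equation}

Call a score $U$ \emph{admissible} if the following hold for all datasets and all $y$.
\begin{enumerate}
\item[(S1)] Replacing one private point changes $U(y)$ by at most $\epsilon/2$.
\item[(S2)] $U(y)\ge\ip vr-\frac12\|v\|_A^2$ for every $v$ with $\max_{i\le n}|\ip v{x_i}|\le3h$.
\end{enumerate}

\begin{lemma}\label{lem:wrapper}
With an admissible score, Algorithm~\ref{alg:rej} is well defined and $\epsilon$-PA-DP. Let $\beta'$ be the probability, over the data and $y\sim\bar Q_a$, that \eqref{eq:typical} holds and $U(y)>\cE(0)+\beta$. Then the total variation distance in Theorem~\ref{thm:sim} is at most $3\beta+\beta'$.
\end{lemma}

\begin{proof}
Since $\Phi\ge0$, the local search ends after at most $\|r\|^2/h^2$ moves. Let $b=b^*(y)$ and $v=A^{-1}(r-Xb)$. For each $i$ and each sign $\xi$, the stopping rule gives
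\[
-\frac{h^2}2\le\Phi(b+\xi he_i)-\Phi(b)\le-\xi h\ip v{x_i}+\frac{h^2}2+2h\big(|b_i+\xi h|-|b_i|\big).
\]
Thus $|\ip v{x_i}|\le3h$. When $b_i\neq0$, the choice $\xi=-\operatorname{sign}(b_i)$ gives $b_i\ip v{x_i}\ge h|b_i|$. By (S2),
\[
U(y)\ge\ip vr-\tfrac12\|v\|_A^2=\tfrac12\|r-Xb\|^2_{A^{-1}}+\ip v{Xb}\ge\cE(b).
\]
So the acceptance probability is at most $1$.

A given $y$ can be returned only through $b=b^*(y)$. By \eqref{eq:density}, one trial returns $y$ with density
\[
\pi(y)=\nu(0)(2\pi)^{-dT/2}(\det A)^{-1/2}e^{-U(y)} .
\]
Let $Z=\int\pi\le1$. Summing over trials, the output has density $(1-\beta)\pi(y)/(\beta+(1-\beta)Z)$, and it equals $\bot$ with probability $\beta/(\beta+(1-\beta)Z)$. The matrix $A$ depends only on $y$ and on public points. By (S1), replacing a private point changes each numerator and denominator by a factor of at most $e^{\epsilon/2}$. This proves privacy.

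For accuracy, consider the first trial. It takes place and has $b=0$, except with probability $\beta+2ne^{-h^2}=3\beta/2$. In that case $y\sim\bar Q_a$, and \eqref{eq:typical} fails with probability at most $\beta/2$. Under \eqref{eq:typical}, no move from $0$ lowers $\Phi$, so $b^*(y)=0$. If also $U(y)\le\cE(0)+\beta$, then $y$ is rejected with probability at most $\beta$. These failure probabilities add up to $3\beta+\beta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}(i)}

The next lemma is a compression argument based on the perceptron \cite{Nov62}.

\begin{lemma}\label{lem:margin}
Fix $x_1,\dots,x_n$ in the unit ball, and let $I$ be a uniformly random set of $m$ indices. With probability at least $1-\beta$, every vector $u$ with $\max_{j\in I}|\ip u{x_j}|\le1$ satisfies
\[
\#\{i:|\ip u{x_i}|>3\}\le n\Lambda\|u\|^2/m .
\]
\end{lemma}
\begin{proof}
Start with $u'=0$. While $|\ip{u-u'}{x_i}|>1$ for some $i$, add $\pm x_i$ to $u'$, with the sign of that inner product. Each step lowers $\|u-u'\|^2$ by more than $1$, so the process ends after $l\le\|u\|^2$ steps. The set $F(u')=\{i:|\ip{u'}{x_i}|>2\}$ then contains the set we wish to count, and it is disjoint from $I$. It is empty if $l=0$.

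For each $l\ge1$ there are at most $(2n)^l$ possible vectors $u'$. A fixed set of more than $ln\Lambda/m$ indices misses $I$ with probability at most $e^{-l\Lambda}$. The union bound gives failure probability at most $\sum_{l\ge1}(\beta/2)^l\le\beta$.
\end{proof}

Here $A=\Id$. Let $\tau=30\sqrt{\Lambda(1+N/m)}$, so that $s=N/(4\tau)$ and $\tau\ge30h$. Write $[\cdot]_\tau$ for clipping to $[-\tau,\tau]$, and define
\[
U(y)=\max\Big\{\ip vy-\tfrac12\|v\|^2-\frac sn\sum_{i=1}^n[\ip v{x_i}]_\tau\ :\ \max_{j\in I}|\ip v{x_j}|\le3h\Big\}.
\]
The feasible set involves no private point, and one private point changes the objective by at most $2s\tau/n=\epsilon/2$. This gives (S1). A vector $v$ as in (S2) is feasible and is not affected by clipping, which gives (S2).

The weights are equal and the data are i.i.d., so the vectors $x_1,\dots,x_n$ are exchangeable when $y\sim Q_a$. The conclusion of Lemma~\ref{lem:margin} therefore holds for the actual public set with probability at least $1-\beta$. Assume this conclusion and \eqref{eq:typical}.

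For a feasible $v$, put $u=v-r$. Then $|\ip u{x_j}|\le5h$ for $j\in I$. Since $|\ip r{x_i}|\le\tau/2$ for all $i$, the objective at $v$ is at most
\[
\tfrac12\|r\|^2-\tfrac12\|u\|^2+\frac sn\sum_i\big(|\ip u{x_i}|-\tau/2\big)_+ .
\]
For each $t\ge\tau/2\ge15h$, apply Lemma~\ref{lem:margin} to $3u/t$. At most $9n\Lambda\|u\|^2/(mt^2)$ indices have $|\ip u{x_i}|>t$. Integrating over $t\ge\tau/2$ bounds the last term by
\[
\frac{18s\Lambda}{m\tau}\|u\|^2=\frac{9N\Lambda}{2m\tau^2}\|u\|^2\le\tfrac12\|u\|^2 .
\]
Hence $U(y)\le\frac12\|r\|^2=\cE(0)$, and Lemma~\ref{lem:wrapper} applies with $\beta'\le\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:sim}(ii)}

Let $\tau=22\Lambda\sqrt{N/m_0}$, so that $s\tau=N/9$ and $\tau\ge3h$. Put $\Sigma=\frac1n\sum_ix_ix_i^\top$. The points of $I$ now carry extra weight, so the vectors $x_i$ are no longer exchangeable. We show that the transcript reveals little about which points lie in $I$. The argument is in the spirit of \cite{SNJ23}.

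\begin{lemma}\label{lem:spectral}
For i.i.d.\ data and $y\sim\bar Q_a$, we have $A\succeq(2s/\tau)\Sigma$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Partition the indices into $m_0$ groups $\mathcal G_l$ of size at most $2n/m_0$, each containing one index of $I$. The law of the data is invariant under permutations within groups. So we may fix the data and let the member $J_l$ of $I$ in $\mathcal G_l$ be uniform, independently over $l$. Index the Gaussian weights $\omega_l$ by group. Except with probability $2ne^{-2\Lambda}\le\beta/2$, they all satisfy $|\omega_l|\le\omega_0$. Condition on such weights.

Fix $l$ and $J_{<l}$. Let $q_i$ be the conditional density of $y$ given $J_l=i$, and let $\bar q$ be the average of $q_i$ over $i\in\mathcal G_l$. Changing $J_l$ changes the weight vector by at most $4\omega_0$ in $\ell_1$. Take $\alpha=2\Lambda$. By \eqref{eq:renyi} and the joint convexity of $(u,v)\mapsto u^{\alpha+1}v^{-\alpha}$,
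\[
\int\bar q\,(\bar q/q_i)^{\alpha}\le\exp\big(8\alpha(\alpha+1)\omega_0^2\big)\le e^\Lambda .
\]
By Markov's inequality, $q_i(y)<\bar q(y)/e$ has probability at most $e^{-\Lambda}$. There are $n$ pairs $(l,i)$ with $i\in\mathcal G_l$. Except with probability $\beta/4$, all of them satisfy
\begin{equation}\label{eq:posterior}
\Pr[J_l=i\mid y,J_{<l}]=\frac{q_i(y)}{|\mathcal G_l|\,\bar q(y)}\ge\frac{m_0}{2en}.
\end{equation}

Now condition on $y$. The vectors $x_i$ are then fixed, and we work in their span, which has dimension at most $n$. Let $Y_l=x_{J_l}x_{J_l}^\top$, and let $\E_l$ denote expectation given $y$ and $J_{<l}$. Since $0\preceq Y_l\preceq\Id$, we have $\log\E_le^{-Y_l}\preceq\E_le^{-Y_l}-\Id\preceq-\frac12\E_lY_l$. Applying Fact~\ref{f:lieb} once for each $l$ gives
\[
\E\tr\exp\Big(\sum_l\big(\tfrac12\E_lY_l-Y_l\big)\Big)\le n .
\]
Except with probability $ne^{-\Lambda}=\beta/4$, it follows that $\sum_lY_l\succeq\frac12\sum_l\E_lY_l-\Lambda\,\Id$. Together with \eqref{eq:posterior}, this gives $\sum_lY_l\succeq\frac{m_0}{11}\Sigma-\Lambda\,\Id$. As $\varsigma^2\Lambda\le1$,
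\[
A\succeq\frac{m_0}{2156\Lambda^2}\Sigma\succeq\frac{m_0}{2178\Lambda^2}\Sigma=\frac{2s}\tau\Sigma .\qedhere
\]
\end{proof}

\paragraph{The Score}
For $\alpha_2\ge\alpha_1^2$, define
\[
\psi(\alpha_1,\alpha_2)=\min\Big\{\tau,\ \min_{|t|\le\tau}\Big(-\alpha_1+\frac{\alpha_2-2t\alpha_1+t^2}\tau\Big)\Big\}.
\]
This is a minimum of affine functions, so it is concave. It takes values in $[-5\tau/4,\tau]$, because $-\alpha_1+(\alpha_1-t)^2/\tau\ge-t-\tau/4$. Also, $\psi(\alpha_1,\alpha_1^2)=-\alpha_1$ for $|\alpha_1|\le\tau$. With $y'=y-\omega_0\sum_{j\in I}x_j$, put
\[
U_0(y)=\max_{v,\ V\succeq vv^\top}\Big\{\ip v{y'}-\tfrac12\tr(AV)+\frac sn\sum_{i=1}^n\psi\big(\ip v{x_i},\,x_i^\top Vx_i\big)\Big\}.
\]
Let $U(y)$ be a deterministically computed value in $[U_0(y),\ U_0(y)+\min\{\epsilon/4,\beta\}]$.

One private point changes $U_0$ by at most $9s\tau/(4n)=\epsilon/4$, which gives (S1). Taking $V=vv^\top$ gives (S2).

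\paragraph{Exactness on Typical Transcripts}
Assume \eqref{eq:typical} and the conclusion of Lemma~\ref{lem:spectral}. Let $v_0=A^{-1}r$. For feasible $(v,V)$, the matrix
\[
W=V-vv_0^\top-v_0v^\top+v_0v_0^\top
\]
is positive semidefinite. In the $i$-th term choose $t=\ip{v_0}{x_i}$, which is allowed by \eqref{eq:typical}. The objective is then at most
\[
\ip vr-\tfrac12\tr(AV)+\frac s\tau\tr(\Sigma W)
=\tfrac12\|r\|_{A^{-1}}^2-\tfrac12\tr\Big(\Big(A-\frac{2s}\tau\Sigma\Big)W\Big)\le\cE(0).
\]
So $U(y)\le\cE(0)+\beta$, and Lemma~\ref{lem:wrapper} applies with $\beta'\le\beta$.

\paragraph{Running Time}
By the Schur complement, $V\succeq vv^\top$ is a linear matrix inequality. The objective is concave and explicit. It vanishes at $(0,0)$ and is at most $\|y'\|^2-\frac14\tr V+s\tau$, so we may impose $\tr V\le4\|y'\|^2+4s\tau$. The ellipsoid method \cite{GLS88} then computes $U(y)$. Since $1/\epsilon\le n$, the cost of a trial, including the local search, is polynomial in $n,d,T,1/\beta$ and $\|y\|$. On every dataset, $\|y\|\le\|a+b+\omega\|_1+\|g\|$, and each fixed moment of this quantity is polynomially bounded. The expected number of trials is at most $1/\beta$. \qed

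\section{Missing Proofs from Sections~\ref{sec:upper} and~\ref{sec:eff}}\label{app:upper}

Subtracting $\ell(w_1;z)$ from the loss, we may assume that all losses vanish at $w_1$.

\subsection{A Risk Bound for Weighted Objectives}

The following lemma adapts the stability arguments of \cite{BFGT20} and \cite{GLL22} to unequal, random Lipschitz constants.

\begin{lemma}\label{lem:opt}
Let $f_i$ be finitely many independent random convex functions on $\cW$ that vanish at $w_1$, with subgradients bounded by $G_i$. Put $\hat F=\sum_if_i$, $F=\E\hat F$, $\mathsf V=\sum_i\E G_i^2$ and $\Gamma=\E(\sum_iG_i)^2$.
\begin{enumerate}
\item[(a)] Let $\hat w$ be the average iterate of $T$ projected subgradient steps on $\hat F$, with step size $\Theta/T$ and independent centered noise of second moment $T\sigma_0^2$. Then
\[
\E F(\hat w)-\min_\cW F\le\frac1{2\Theta}+\Theta\Big(\sigma_0^2+4\mathsf V+\frac{3\Gamma}{\sqrt T}\Big).
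\]
\item[(b)] Let $\hat w$ have density proportional to $\exp\big(-\frac d{\sigma_0}\big(\hat F(w)+\frac{\|w-w_1\|^2}{2\Theta}\big)\big)$ on $\cW$. Then
\[
\E F(\hat w)-\min_\cW F\le\frac1{2\Theta}+\sigma_0+2\Theta\mathsf V .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat w^{(i)}$ be the output when $(f_i,G_i)$ is replaced by an independent copy $(f_i',G_i')$. Under any coupling of the two outputs,
\begin{equation}\label{eq:stab}
\E[F(\hat w)-\hat F(\hat w)]=\sum_i\E[f_i(\hat w^{(i)})-f_i(\hat w)]\le\sum_i\E\big[G_i\|\hat w^{(i)}-\hat w\|\big].
\end{equation}

(a) The standard analysis of projected subgradient descent gives
\[
\E\hat F(\hat w)-\min_\cW F\le\frac1{2\Theta}+\frac\Theta2\Big(\frac\Gamma T+\sigma_0^2\Big).
\]
Use the same noise in the two runs. Let $\Delta_t$ be the distance between their iterates, and let $\bar G$ and $\bar G^{(i)}$ be the sums of their Lipschitz bounds. Projections are nonexpansive, and the subgradients of the shared functions are monotone. Therefore
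\[
\Delta_{t+1}^2\le\Delta_t^2+\frac{2\Theta}T(G_i+G_i')\Delta_t+\frac{\Theta^2}{T^2}(\bar G+\bar G^{(i)})^2 .
\]
Summing over $t$ and solving for $\max_t\Delta_t$ gives
\[
\|\hat w^{(i)}-\hat w\|\le2\Theta(G_i+G_i')+\Theta(\bar G+\bar G^{(i)})/\sqrt T .
\]
Since $G_i$ is independent of $G_i'$ and $\bar G^{(i)}$, the right side of \eqref{eq:stab} is at most $4\Theta\mathsf V+2\Theta\Gamma/\sqrt T$.

(b) Fact~\ref{f:gibbs} gives $\E\hat F(\hat w)-\min_\cW F\le\sigma_0+1/(2\Theta)$. Given the functions, it also provides a coupling with expected distance at most $\Theta(G_i+G_i')$. So \eqref{eq:stab} is at most $2\Theta\mathsf V$.
\end{proof}

In our applications $T=n^2$ and $\sum_i\E G_i\le3$, so $\Gamma\le9+\mathsf V$. Given a known bound $\bar{\mathsf V}\ge\mathsf V$, we take $1/\Theta=\sigma_0+\sqrt{\bar{\mathsf V}}+n^{-1/2}$. Both parts then give
\begin{equation}\label{eq:opt}
\E F(\hat w)-\min_\cW F\lesssim\sigma_0+\sqrt{\bar{\mathsf V}}+n^{-1/2}.
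\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

In Algorithm~\ref{alg:gd}, the set $S'$ has $n'\ge n/3$ points, of which at least $m/3$ are public. The algorithm is the method of Lemma~\ref{lem:opt}(a), with $\sigma_0=R\sqrt d/s$, applied to
\[
\hat F(w)=\frac1{n'}\sum_{z\in S'}\ell^{\le}(w;z)+\frac\iota{|H|}\sum_{z\in H}\ell^{>}(w;z).
\]

\paragraph{Privacy}
For each entry $K$ of the minimum defining $K_+$, we give a PA-DP algorithm that satisfies \eqref{eq:opt} with $\sigma_0\lesssim R\,\sigma(K)$.
\begin{itemize}
\item For $K=\log(1/\delta)$, run Algorithm~\ref{alg:gd} with $s=n'\epsilon/(4\sqrt{\log(1/\delta)})$. The output depends only on $y$ and $H$. It is $(\epsilon,\delta)$-PA-DP by Fact~\ref{f:gauss} with $\Delta=2s/n'$. This algorithm runs in polynomial time.
\item For $K=d$, use Lemma~\ref{lem:opt}(b) with $\sigma_0=2Rd/(n'\epsilon)$. Replacing a private point changes $\hat F$ by a function whose oscillation on $\cW$ is at most $2R/n'$. So the density changes by a factor of at most $e^\epsilon$.
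\item For $K=(1+N/m)\log n$, fix $H$. Algorithm~\ref{alg:gd} is then a Gaussian query algorithm on $S'$. Simulate it by Theorem~\ref{thm:sim}(i) with $\beta=1/n$. Compute $\hat w$ from the transcript, and return $w_1$ on $\bot$. Since $H$ is independent of $S'$ and $F$ is $1$-Lipschitz, the simulation adds at most $4/n$ to the risk.
\end{itemize}

\paragraph{Choosing the Threshold}
Let $\sigma=\sigma(K_+)$.

First let $2\le k<\infty$ and $\iota=1$. Then $F=L(\cdot;\cD)$. By \eqref{eq:moment}, $\E\,\Lip^2\le1$ and $\E[\Lip^2;\,\Lip>R]\le R^{2-k}$, so $\mathsf V\lesssim1/n+R^{2-k}/m$. With $R=(m\sigma^2)^{-1/k}$, the bound \eqref{eq:opt} becomes
\[
O\big(n^{-1/2}+m^{-1/k}\sigma^{1-2/k}\big).
\]
For $k=\infty$ the same holds with $R=1$, since then $\ell^>=0$ almost surely.

Next let $k>1$ be arbitrary and $\iota=0$. Put $p=\sigma+1/n$ and $R=p^{-1/k}$. The function $L(\cdot;\cD)-F$ has Lipschitz constant at most $\E[\Lip;\,\Lip>R]\le p^{1-1/k}$. We also have $R\sigma\le p^{1-1/k}$. For $k\ge2$ we have $\mathsf V\lesssim1/n$, and for $k<2$ we have $\mathsf V\lesssim R^{2-k}/n\le p^{2-2/k}$. The excess risk is therefore
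\[
O\big(n^{-1/2}+(\sigma+1/n)^{1-1/k}\big).
\]

Finally, run the last procedure without noise on the $m$ public points alone. The same calculation gives excess risk $O(m^{-1/2}+m^{-(1-1/k)})$. The best of these bounds is $O(\Psi_k(\sigma))$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

Since $\delta\le n^{-1-\gamma}$, we have $\log(e/(n\delta))\ge\frac\gamma{1+\gamma}\log(1/\delta)$. Hence $K_+=O_\gamma(K_-\log n)$, which gives the first assertion.

If the minimum defining $K_-$ (or $K_\infty$, in case (c)) is attained at one of its first two entries, then $K_+$ is at most $O_\gamma(1)$ times that minimum. So assume that it is attained at the third entry.

In case (a), $K_-\ge N/m\ge K_+$. In case (b), $d\ge K_-\ge N/m$, so $\sigma(K_-)\ge1/m$ and both bounds are of order $m^{-(1-1/k)}$. In case (c), if $\rho\ge n^\gamma$, then $K_\infty\ge\gamma K_+$. If instead $\rho\le1$, then $\sigma(K_\infty)^2\ge1/(m\rho)\ge1/m$, and both bounds are of order $m^{-1/2}$. \qed

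\subsection{Proof of Theorem~\ref{thm:eff}}

If $n'\epsilon<1$, the claimed bound is at least a constant and we return $w_1$. Otherwise, take the parameters of Theorem~\ref{thm:sim}(ii) for the dataset $S'$, with $\beta=1/n$. In the update of Algorithm~\ref{alg:gd}, replace the factor $R\sqrt T/s$ by $R\sqrt T/\bar s$, where $\bar s=s+\omega_0m_0$. Simulate the resulting Gaussian query algorithm. Privacy and running time follow from Theorem~\ref{thm:sim}(ii). Up to an additive $4/n$, it remains to bound the risk when $y\sim\bar Q_a$.

Except with probability $1/n$, we have $\|\omega\|_\infty\le\omega_0$. Condition on such an $\omega$, which is independent of the data. The iterates are those of Lemma~\ref{lem:opt}(a), with the weights $1/n'$ on $S'$ replaced by $c_i=(a_i+\omega_i)/\bar s$. These weights are nonnegative, so the objective is still a sum of independent convex functions. Moreover,
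\[
\sum_ic_i\le2,\qquad
\sum_ic_i^2\le\frac2{n'}+\frac{8m_0\omega_0^2}{s^2}\lesssim\frac{\log n}N,\qquad
\sigma_0\le\frac{R\sqrt d}s\lesssim R\sigma,
\]
where $\sigma=\sqrt{d(1+N/m)}\,\log n/N$.

The total weight is $\sum_ic_i=1+\xi$ with $\xi=\sum_j\omega_j/\bar s$. This changes $F$ by a $|\xi|$-Lipschitz function, and $\E|\xi|\le\varsigma\sqrt{m_0}/s\lesssim N^{-1/2}$. So the risk bounds in the proof of Theorem~\ref{thm:upper} hold with this $\sigma$ and an additional term $O(\sqrt{\log n/N})$. The same choices of $R$ and $\iota$, together with the public baseline, complete the proof. \qed

\end{document}
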